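# Convergence of the infeasible dual affine scaling method to an optimal solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen's infeasible dual affine scaling method comes with a theorem stating that it attains feasibility, at least in the limit. We prove optimality for step fractions $\lambda\le 2/3$, without any nondegeneracy assumption. If a solvable linear program has no dual interior point, the iterates and the primal estimates converge to a strictly complementary optimal pair. We identify the primal limit and the rate, and we bound the limit of the dynamic "big-M". Convergence to a strictly complementary pair extends to all solvable problems when one safeguard is added to the step rule. For the original rule the primal estimates can oscillate for every $\lambda>2/3$, and the feasibility theorem itself is false for every $\lambda>(1+\sqrt3)/3\approx0.911$.

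## 1 Introduction

The affine scaling algorithm is due to Dikin [3]. Tsuchiya and Muramatsu [13] proved that it converges on degenerate problems when each step goes a fixed fraction $\lambda\le2/3$ of the way to the boundary. With longer steps the multiplier estimates may oscillate [5], and with $\lambda$ near 1 the limit may fail to be optimal [7, 10]. These results concern runs from an interior feasible point.

We work with the pair

$$(P):\ \min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty\mid A^Ty\le c\},$$

where $A\in R^{m\times n}$ has rank $m$ and $b\ne0$. An *interior point* of (D) is a $y$ with $A^Ty<c$. There is none if, for example, (P) contains a split free variable.

For such problems Andersen [1] proposed the method WDAS. It relaxes the constraints to $A^Ty\le c+te$, where $e$ is the vector of ones, and gives the artificial variable the direction $\Delta t=-Ct^2$ for a constant $C>0$. Theorem 2.1 of [1] states that $t$ reaches or tends to zero when (D) has a finite optimum. It does not address optimality of the limit, convergence of the iterates, or rates.

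We prove the following for $\lambda\le2/3$ and feasible (P).

- The variable $t$ reaches, or converges linearly to, the least nonnegative shift that makes (D) feasible. If (D) is infeasible, the normalized primal estimates converge to a Farkas certificate.
- If (D) is feasible but has no interior point, WDAS converges to a strictly complementary optimal pair. The primal optimal face is then unbounded and has no analytic center. The primal estimates nevertheless converge, to the point of that face which maximizes $\sum(C\log x_i-x_i)$, summed over the support of the face.
- In that case the implicit big-M converges to within $(n+1)C$ of the least valid penalty.
- If (D) has interior points, we obtain convergence to a strictly complementary pair after adding a safeguard to the step rule.

Combinations of a feasibility direction and an optimality direction go back to Dikin and Zorkaltsev [4], and Ishihara and Kojima [6] update an explicit big-M during the run. The closest analysis is that of Muramatsu and Tsuchiya [8], for a different infeasible affine scaling method. They prove convergence under nondegeneracy and summarize degenerate versions from an earlier report, which we have not seen. Thus convergence of *some* infeasible affine scaling method on degenerate problems is not claimed as new. To our knowledge, the new results are those for Andersen's weight $Ct^2$, in particular the convergence of the method's own primal estimate to an explicit point of an unbounded optimal face, and the bound on the penalty.

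Several ideas are borrowed. The estimates in section 2 extend an argument of Tseng and Luo [11]. Section 3 adapts the local potential function technique of [13] and the link with Newton's method used in [12]. Limits of the type found here are known for primal-dual path following methods as shifted analytic centers [2]. The counterexamples in section 4 use symmetric two-cycles, as do Mascarenhas [7] and Terlaky and Tsuchiya [10]. The latter obtained failure of the feasible method above approximately $0.91$.

## 2 The method and convergence of its iterates

We write $t$ for the variable $y_{ar}$ of [1] and put $S=\mathrm{diag}(s)$. Products and quotients of vectors are componentwise. Fix $C>0$ and $0<\lambda<1$, and start from any $y^0$ and $t_0>0$ with $c-A^Ty^0+t_0e>0$. One iteration is:

1. Put $s=c-A^Ty+te$ and $\Delta t=-Ct^2$.
2. Put $\Delta y=(AS^{-2}A^T)^{-1}(b+\Delta t\,AS^{-2}e)$ and $x=S^{-2}(A^T\Delta y-\Delta t\,e)$.
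3. Put $\gamma=\max_i s_ix_i$. Stop if $\gamma\le0$, and otherwise put $h=\lambda/\gamma$.
4. Replace $y$ by $y+h\Delta y$ and $t$ by $\max\{0,t+h\Delta t\}$.

This is WDAS. The *safeguarded* method has one more instruction after step 3:

$$\text{if } 2/3<hCt<1,\text{ replace } h \text{ by } 2/(3Ct). \tag{1}$$

In both versions

$$2\lambda/3\le h\gamma\le\lambda. \tag{2}$$

The slack direction is $-S^2x$, and the primal estimate $x$ is the unique solution of

$$Ax=b,\qquad S^2x-Ct^2e\in\mathrm{range}\,A^T. \tag{3}$$

As shown in [1], the direction is the affine scaling direction for the penalized objective $b^Ty-Mt$, $t\ge 0$, with $M=e^Tx+C$.

Phase 1 can end in two ways.

First, suppose that $\gamma\le0$ while $t>0$. Then $x\le0$ and $x\ne0$, so $A^T\Delta y<0$ and $b^T\Delta y=\|Sx\|^2+\Delta t\,e^Tx>0$. Hence (D) has interior points and is unbounded.

Second, $t$ may become zero. Then $y$ is an interior point, and the method continues as ordinary dual affine scaling. The theorem of [13], in dual form, covers this continuation: *if (D) has an optimal solution and $\lambda\le2/3$, then from any interior point the iterates converge to a relative interior point of the optimal face of (D), and the primal estimates converge to the analytic center of the optimal face of (P).*

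We call a run *proper* if $t_k>0$ and $\gamma_k>0$ for all $k$. If (D) has no interior point, every run is proper. For proper runs we shall use the condition

$$t_{k+1}\ge t_k/3\quad\text{for all large }k. \tag{H}$$

**Lemma 2.1** *Every proper run of the safeguarded method satisfies (H). If $\lambda\le2/3$ and (D) has no interior point, then the two versions coincide, so WDAS satisfies (H).*

**Proof:** The first statement follows from (1). Suppose that $h=\lambda/\gamma$ satisfies $hCt>2/3\ge\lambda$. Then $\gamma<Ct$, and

$$c-A^T\Big(y+\frac{\Delta y}{Ct}\Big)=s\Big(e-\frac{Sx}{Ct}\Big)>0 .$$

So (1) can act only when (D) has an interior point. □

Replacing $(b,C)$ by $(b/C,1)$ divides $x$ by $C$ and leaves the sequence $(y^k,t_k)$ unchanged. **In all remaining proofs we take $C=1$.** We usually omit the index $k$ and mark the next iterate by $+$. Constants, including those in $O(\cdot)$, may depend on the run but not on $k$. R-linear convergence means that the error is $O(\vartheta^k)$ for some $\vartheta<1$.

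We use one standard fact [9, 14]: *if $G$ has full column rank and $f$ is fixed, the minimizer $\xi$ of $\|W(G\xi-f)\|$ is bounded uniformly over all positive diagonal matrices $W$.*

**Lemma 2.2** *Consider a proper run of either version, with any $0<\lambda<1$. Either $b^Ty^k\to\infty$ and (P) is infeasible, or $(y^k,t_k)$ converges R-linearly to a point $(\bar y,\bar t)$. In the second case put $\tau=t-\bar t>0$ and $\beta=1-\tau^+/\tau\in(0,1)$. If $\bar t>0$ or (H) holds, then*

$$\|y-\bar y\|=O(\tau),\qquad \|\Delta y\|=O(t^2),\qquad \inf_k\beta_k>0. \tag{4}$$

**Proof:** Put

$$d=(AS^{-2}A^T)^{-1}b,\quad g=(AS^{-2}A^T)^{-1}AS^{-2}e,\quad \nu=\|S^{-1}A^Td\| .$$

Then $\Delta y=d-t^2g$ and $b^Td=\nu^2$. The vector $g$ minimizes $\|S^{-1}(A^Tg-e)\|$, and $d/\nu^2$ minimizes $\|S^{-1}A^T\eta\|$ on the hyperplane $b^T\eta=1$. The fact above applies to both problems, after parametrizing the hyperplane. It gives a constant $K$ with $\|g\|\le K$ and $\|d\|\le K\nu^2$.

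Let $\Gamma=K\|b\|+1$ and $\Phi=b^Ty-\Gamma t$. Then

$$h(\nu^2+t^2)\le\Phi^+-\Phi\le2\Gamma h(\nu^2+t^2),\qquad \|\Delta y\|+|\Delta t|=O(\nu^2+t^2). \tag{5}$$

If $\Phi_k\to\infty$, then $b^Ty^k\to\infty$. In that case (P) is infeasible, since a feasible $\tilde x$ would give $b^Ty^k\le(c+t_0e)^T\tilde x$.

Otherwise put $\phi=\lim_j\Phi_j-\Phi>0$. Summing (5) shows that $(y^k,t_k)$ converges and that

$$\|y-\bar y\|+\tau=O(\phi). \tag{6}$$

Let $\bar s=\lim s^k$ and

$$\varepsilon=e-S^{-1}\bar s=\tau S^{-1}e-S^{-1}A^T(y-\bar y).$$

Each component of $\varepsilon$ equals 1 or tends to 0, so $\varepsilon$ is bounded. If $Q$ is the orthogonal projection onto the null space of $AS^{-1}$, then

$$Sx=S^{-1}A^Td+t^2QS^{-1}e=S^{-1}A^Td+(t^2/\tau)Q\varepsilon .$$

By (2) there is therefore a constant $\kappa>0$ with

$$h\ge\frac{\kappa}{\nu+t^2/\tau}. \tag{7}$$

Note also that $\beta=ht^2/\tau$.

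*Case $\bar t>0$.* For any fixed solution $\hat x$ of $A\hat x=b$ we have $\nu^2=\hat x^TA^Td\le\|S\hat x\|\nu$. So $\nu$ is bounded, and hence $\nu=O(t)$. By (7), $\beta$ is bounded away from zero, and $\tau$ decreases geometrically. By (5), $\phi-\phi^+=O(ht^2)=O(\tau-\tau^+)$, which sums to $\phi=O(\tau)$. Now (5) and (6) give R-linear convergence and (4).

*Case $\bar t=0$.* Here $\tau=t$. The identity $(S^{-1}A^Td)^T\varepsilon=t\,b^Tg+b^T(\bar y-y)$ gives $\phi=O(\nu+t)$. By (5) and (7),

$$\phi\ge\phi-\phi^+\ge h(\nu^2+t^2)\ge\kappa(\nu+t)/2 .$$

It follows that, for some constants $\kappa'\in(0,1)$ and $K'$,

$$\phi^+\le(1-\kappa')\phi,\qquad \nu+t=O(\phi),\qquad h\phi\le K'.$$

The first inequality and (6) give R-linear convergence.

Now assume (H) and put $R=\phi/t$. If $R\ge K'/\kappa'$, then $t^+/t=1-ht\ge1-\kappa'$, so $R^+\le R$. For all large $k$ we also have $R^+\le3R$. Hence $R$ is bounded. Thus $\phi=O(t)$ and $\nu=O(t)$, and (4) follows from (5), (6) and (7). □

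## 3 Finding an optimal point in phase 1

The main observation is that the vanishing slacks, divided by $\tau$, follow a Newton iteration for a barrier function, up to a summable error. The next inequality controls its step length.

**Lemma 3.1** *If $0<\theta\le2$ and $1+\xi\ge(1+\theta)/3$, then*

$$\xi-\log(1+\xi)-\frac{\xi^2}{\theta}\le-\frac{|\xi|^3}{4(1+|\xi|)} .$$

**Proof:** For $\xi\ge0$ the left side is at most

$$\xi-\log(1+\xi)-\frac{\xi^2}2=-\int_0^\xi\frac{a^2}{1+a}\,da\le-\frac{\xi^3}{3(1+\xi)}.$$

For $\xi<0$ we have $0<\theta\le2+3\xi$ and $\xi-\log(1+\xi)=\int_0^{|\xi|}\frac{a}{1-a}\,da\le\frac{\xi^2}{2+2\xi}$. The left side is then at most

$$\frac{\xi^2}{2+2\xi}-\frac{\xi^2}{2+3\xi}=\frac{\xi^3}{(2+2\xi)(2+3\xi)}\le-\frac{|\xi|^3}4. \qquad\square$$

Define

$$t_*=\min\{t\ge0\mid A^Ty\le c+te\text{ for some }y\}.$$

When (P) is solvable, let $M_*$ be the least value of $e^Tx$ on its optimal face. By duality, the penalized problem has the same optimal value as (D) exactly when $M\ge M_*$.

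**Theorem 3.1** *Let $\lambda\le2/3$. Consider a proper run of either version in which $b^Ty^k$ does not tend to $+\infty$, as is always the case when (P) is feasible.*

*(a) The sequence $(y^k,t_k)$ converges R-linearly to a point $(\bar y,t_*)$.*

*(b) If (D) is infeasible, then $x^k/e^Tx^k$ converges to a vector $\bar z\ge0$ with $A\bar z=0$ and $c^T\bar z=-t_*<0$.*

*(c) If (D) is feasible and (H) holds, then $x^k$ converges to a point $x^C$, and $(x^C,\bar y)$ is a strictly complementary optimal pair. Let $B$ be the set of indices that are positive in some optimal solution of (P). Then $x^C$ is the unique maximizer of*

$$\sum_{i\in B}(C\log x_i-x_i)$$

*on the optimal face of (P). Moreover $t_{k+1}/t_k\to1-\lambda$. If $\lambda<2/3$, the convergence of $x^k$ is R-linear.*

*(d) Under the assumptions of (c), the penalties $M^k=e^Tx^k+C$ converge, and*

$$M_*+C\le\lim_k M^k\le M_*+(|B|+1)C .$$

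**Proof:** By Lemma 2.2 the iterates converge R-linearly to some $(\bar y,\bar t)$, and clearly $\bar t\ge t_*$. If $\bar t=0$, this proves (a). For everything else we may therefore assume that $\bar t>0$ or that (H) holds, so (4) is available.

*Step 1: the scaled iteration.* For now let $B=\{i\mid\bar s_i=0\}$, with complement $N$. Step 5 shows that in case (c) this is the set in the statement. Put

$$z=(\tau/t)^2x,\qquad u=Sz/\tau .$$

Then $\beta u=hSx$, so

$$s^+=s(e-\beta u),\qquad \tau^+=(1-\beta)\tau,\qquad 2\lambda/3\le\beta\max_iu_i\le\lambda. \tag{8}$$

By (4), $S^2x=A^T\Delta y+t^2e=O(t^2)$. Hence $z_N=O(\tau^2)$ and $u_N=O(\tau)$. In view of (8), $B$ is not empty.

Put $\bar b=b$ if $\bar t=0$, and $\bar b=0$ if $\bar t>0$. Since $Az=(\tau/t)^2b$, in both cases

$$A_Bz_B=\bar b+O(\tau^2). \tag{9}$$

The range of $A_B$ is closed, so we can fix $\hat z$ with $A_B\hat z=\bar b$. We take $\hat z=0$ when $\bar t>0$.

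Let $L=\mathrm{range}\,A_B^T$, and put

$$\sigma=s_B/\tau=e-A_B^T(y-\bar y)/\tau,\qquad p=e-u_B,\qquad \theta=\frac\beta{1-\beta}.$$

The vectors $\sigma$ are positive and lie in $e+L$. By (4) they are bounded. From (8) and the formula for $x$,

$$\sigma^+=\sigma(e+\theta p),\qquad \sigma p=-A_B^T\Big(\frac{y-\bar y}\tau+\frac{\Delta y}{t^2}\Big). \tag{10}$$

The vector in the last parentheses is bounded by (4). Together with (9) this gives

$$\hat z^T(\sigma p)=z_B^T(\sigma p)+O(\tau^2)=e^Tp-\|p\|^2+O(\tau^2). \tag{11}$$

*Step 2: descent.* Define

$$F(\sigma)=\hat z^T\sigma-\sum_{i\in B}\log\sigma_i,$$

and let $\xi=\theta p$. By (10) and (11),

$$F(\sigma^+)-F(\sigma)=\sum_{i\in B}\Big(\xi_i-\log(1+\xi_i)-\frac{\xi_i^2}\theta\Big)+\theta\,O(\tau^2).$$

If $\beta\le2/3$, then $\theta\le2$ and $1+\xi_i=(1-\beta u_i)(1+\theta)\ge(1+\theta)/3$. So Lemma 3.1 applies to each term.

If $\beta>2/3$ and $k$ is large, then $\bar t>0$, because for $\bar t=0$ this is excluded by (H). Hence $\hat z=0$. Also $u_i\le\lambda/\beta<1$, so $\xi>0$, and $F(\sigma^+)-F(\sigma)=-\sum_i\log(1+\xi_i)$ exactly.

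With $\chi(a)=\min\{a^3/(4+4a),\ \log(1+a)\}$ we therefore have, for all large $k$,

$$F(\sigma^+)-F(\sigma)\le-\sum_{i\in B}\chi(|\xi_i|)+O(\tau^2). \tag{12}$$

*Step 3: the limit.* Since $\sigma^k$ is bounded, $F(\sigma^k)$ is bounded below. Since $\sum_k\tau_k^2<\infty$, (12) shows that $F(\sigma^k)$ is bounded above and that $\xi^k\to0$. By (4), $\theta\ge\beta$ is bounded away from zero, so $p^k\to0$.

The upper bounds on $\sigma^k$ and on $F(\sigma^k)$ keep every component of $\sigma^k$ away from zero. Let $\sigma^*>0$ be an accumulation point. From $z_B=(e-p)/\sigma$ and (9) we get $A_B(e/\sigma^*)=\bar b$. Thus $\nabla F(\sigma^*)=\hat z-e/\sigma^*$ is orthogonal to $L$. The strictly convex function $F$ has at most one such point in $e+L$. Hence $\sigma^k\to\sigma^*$ and $z^k\to z^*$, where

$$z_B^*=e/\sigma^*>0,\qquad z^*_N=0,\qquad Az^*=\bar b. \tag{13}$$

*Step 4: the case $\bar t>0$.* Here $Az^*=0$, and $\bar s^Tz^*=0$ reads $c^Tz^*=-\bar t\,e^Tz^*$. If $A^Ty\le c+te$, multiplication by $z^*$ gives $0\le(t-\bar t)e^Tz^*$. Therefore $t_*=\bar t$, which completes (a). Since $x/e^Tx=z/e^Tz$, part (b) follows as well.

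*Step 5: the case $\bar t=0$.* Here $z=x$. By (13), $x^C=z^*$ is feasible for (P) and strictly complementary to $\bar s$. Both limits are therefore optimal. The primal optimal face is $\{x\ge0\mid Ax=b,\ x_N=0\}$, so $B$ is the set in the statement. The relation

$$e/x^C_B-e=\sigma^*-e\in L \tag{14}$$

is the optimality condition for maximizing the strictly concave function $\sum_{i\in B}(\log x_i-x_i)$ on this face. Undoing the scaling of $b$ gives the function in (c).

We have $\max_iu_i\to1$. Also $\beta=\lambda/\max_iu_i$, except when (1) acts, in which case $\lambda\le\beta=2/3<\lambda/\max_iu_i$. Hence $\beta\to\lambda$, that is, $t_{k+1}/t_k\to1-\lambda$.

For $\delta\in L$, (9) gives

$$\delta^T\nabla^2F(\sigma)(\sigma p)=\delta^T(e/\sigma-z_B)=-\delta^T\nabla F(\sigma)+O(\tau^2\|\delta\|).$$

Thus $\sigma p\in L$ differs by $O(\tau^2)$ from the Newton direction of $F$ on $e+L$. Consequently $\sigma p=\sigma^*-\sigma+O(\|\sigma-\sigma^*\|^2+\tau^2)$, and

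$$\sigma^+-\sigma^*=(1-\theta)(\sigma-\sigma^*)+O(\|\sigma-\sigma^*\|^2+\tau^2).$$

If $\lambda<2/3$, then $\theta\to\lambda/(1-\lambda)\in(0,2)$. So $\sigma^k$, $p^k$ and $x^k$ converge R-linearly. This proves (c).

Finally let $\tilde x$ be optimal with $e^T\tilde x=M_*$. The vector $\tilde x_B-x^C_B$ is orthogonal to $L$, so (14) gives

$$0\le e^Tx^C-M_*=\sum_{i\in B}\Big(1-\frac{\tilde x_i}{x^C_i}\Big)\le|B| .$$

Undoing the scaling gives (d). □

Combining the theorem with Lemma 2.1, and using [13] for runs in which $t$ reaches zero, we obtain a statement with no condition on the run.

**Corollary 3.1** *Let (P) and (D) be feasible and let $\lambda\le2/3$. For every $C>0$ and every admissible starting point, the safeguarded method generates a sequence $(x^k,y^k)$ converging to a strictly complementary optimal pair. If (D) has no interior point, the same holds for the unmodified WDAS, together with all conclusions of Theorem 3.1(a), (c) and (d).*

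**Remark 3.1** One case of the unmodified method is not settled: (D) has interior points, $t_k$ never becomes zero, and $t_{k+1}<t_k/3$ infinitely often. Part (a) still gives linear convergence to a feasible point, but we have not proved that this point is optimal. The case is easy to recognize and to leave. By the proof of Lemma 2.1, each such iteration supplies the interior point $y^k+\Delta y^k/(Ct_k)$, from which [13] applies.

## 4 Counterexamples for longer steps

**Theorem 4.1** *Consider the unmodified WDAS with $C=\|b\|_\infty=1$.*

*(a) For every $\lambda\in(2/3,1)$ there are a solvable problem with $m=2$ and no dual interior point, and a starting point, for which $x^k$ does not converge.*

*(b) For every $\lambda\in((1+\sqrt3)/3,1)$ there are a solvable problem with $m=3$ and with dual interior points, and a starting point, for which $t_k\to1$.*

**Proof:** *A two-cycle.* Write $\omega(a)=a+1/a$. For $q<1/3$ put $\rho=q/(1-\lambda)$. As $q\to1/3$, $\rho$ tends to $1/(3-3\lambda)$. This limit exceeds 1 in case (a), and it exceeds $2+\sqrt3$ in case (b). Since $\omega(1)=2$ and $\omega(2+\sqrt3)=4$, we can fix $q\in(0,1/3)$ with $\rho>1$ and

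$$\omega(\rho)>1/q-1\ \text{ in case (a)},\qquad \omega(\rho)>1/q+1\ \text{ in case (b)}. \tag{15}$$

Let $\psi(a)=(\omega(a)-2)(1-q-q\,\omega(a))$. Then $\psi(\rho)<0$, $\psi(1)=0$, and $\psi$ is positive just to the right of 1. For a large integer $\ell$ there is therefore a $\rho'\in(1,\rho)$ with $\psi(\rho)+\ell\psi(\rho')=0$. Put

$$r=(\rho,1/\rho,\rho',1/\rho',\dots,\rho',1/\rho')\in R^{2\ell+2},$$

$$\sigma^0=e,\quad\sigma^1=r,\quad u^0=\frac{e-qr}{1-q},\quad u^1=\frac{e-qe/r}{1-q},\quad z^j=u^j/\sigma^j .$$

A pair $(a,1/a)$ of components of $r$ contributes $\psi(a)/(1-q)$ to $(r-e)^Tz^0$, and the negative of this to $(r-e)^Tz^1$. This gives the first of the following identities for $j=0,1$, and the other two are immediate:

$$(r-e)^Tz^j=0,\qquad \sigma^j(e-u^j)=\frac{(-1)^jq}{1-q}(r-e),\qquad \max_iu^j_i=\frac\lambda{1-q}>1. \tag{16}$$

*The linear program.* Let $A_0$ be a matrix of full row rank whose row space contains $r-e$ and is orthogonal to $z^0$ and $z^1$. For $\bar t\in\{0,1\}$ consider

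$$\max\{y''\mid A_0^Ty'\le-\bar te,\ \ y''\le0\},$$

where $y''$ is a scalar. Start at $y'=0$, $y''=\bar t$, $t_0=\bar t+1$, so that all slacks equal 1.

We claim that at iteration $k$, with $j=k\bmod2$ and $\tau=q^k$:

- $t=\bar t+\tau$;
- the first block of slacks is $\tau\sigma^j$;
- the last slack equals $\tau$ if $\bar t=0$, and lies in $(0,1]$ if $\bar t=1$.

Assume this for some $k$. By (16), the vector

$$x=\big((t/\tau)^2z^j,\ 1\big) \tag{17}$$

satisfies (3), so it is the primal estimate. The products $s_ix_i$ in the first block are $(t^2/\tau)u^j_i$, and the last product is at most $t^2/\tau$. By (16) the maximum is attained in the first block, and $h=(1-q)\tau/t^2$. Thus $\tau^+=q\tau$, and the first block becomes

$$\tau\sigma^j\big(e-(1-q)u^j\big)=q\tau\sigma^{1-j}.$$

The last slack decreases and stays positive, and it becomes $q\tau$ when $\bar t=0$. The claim follows by induction.

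*Part (a).* Take $\bar t=0$ and $A_0=(r-e)^T$. This row has entries of both signs, so feasibility forces $y'=0$. The problem is solvable and has no interior point. By (17), $x^k$ alternates between $(z^0,1)$ and $(z^1,1)$. These points differ, since (15) gives

$$(1-q)(z^0_1-z^1_1)=(1-1/\rho)(1-q-q\,\omega(\rho))\ne0 .$$

*Part (b).* Take $\bar t=1$ and $\delta=(\rho,1,0,\dots,0)$. Direct calculation and (15) give

$$\delta^Tz^0=\delta^Tz^1=\frac{(\rho+1)(1+q-q\,\omega(\rho))}{1-q}<0 .$$

The vector $u^1$ is a permutation of $u^0$, and (16) gives $(e-u^0)^Tu^0=0$. Hence

$$e^Tz^1=r^Tz^1=e^Tu^1=e^Tz^0=\|u^0\|^2>0 .$$

So there is a $\kappa>0$ for which $w=e+\kappa\delta\ge e$ is orthogonal to both $z^0$ and $z^1$. Let $A_0$ have the rows $r-e$ and $w$, which are linearly independent. The point $y'=(0,-2)$ satisfies $A_0^Ty'=-2w<-e$. Hence the problem has interior points and attains its optimal value 0. Nevertheless $t_k=1+q^k\to1$. □

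Part (b) contradicts Theorem 2.1 of [1], where $\lambda$ is only required to lie in $(0,1)$. For $\lambda=0.95$ one may take $q=1/4$, $\rho=5$ and $\ell=29$. The gap in [1] is the last case of the proof, $M^k\to\infty$. It appeals to convergence of dual affine scaling, which can fail for such steps.

## 5 Conclusion

For $\lambda\le2/3$, Andersen's method solves the problems for which it was designed, namely solvable linear programs without dual interior points, however degenerate they are. Its primal estimates converge to an optimal solution that does not depend on the starting point, and its penalty settles within $(n+1)C$ of the least valid value. For these problems $2/3$ is the exact threshold for guaranteed convergence of the primal estimates. With the safeguard (1), the method converges on every solvable problem.

We have not determined whether the safeguard can be omitted when interior points exist, nor whether feasibility is always attained for $2/3<\lambda\le(1+\sqrt3)/3$.

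## References

[1] K.D. Andersen. An infeasible dual affine scaling method for linear programming. *Mathematical Programming Society Committee on Algorithms Bulletin*, 22, 1993.

[2] J.F. Bonnans and F.A. Potra. On the convergence of the iteration sequence of infeasible path following algorithms for linear complementarity problems. *Mathematics of Operations Research*, 22:378–407, 1997.

[3] I.I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Math. Dokl.*, 8:674–675, 1967.

[4] I.I. Dikin and V.I. Zorkaltsev. *Iterative Solution of Mathematical Programming Problems* (in Russian). Nauka, Novosibirsk, 1980.

[5] L.A. Hall and R.J. Vanderbei. Two-thirds is sharp for affine scaling. *Operations Research Letters*, 13:197–201, 1993.

[6] T. Ishihara and M. Kojima. On the big M in the affine scaling algorithm. *Mathematical Programming*, 62:85–93, 1993.

[7] W.F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, 7:34–46, 1997.

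[8] M. Muramatsu and T. Tsuchiya. An affine scaling method with an infeasible starting point: Convergence analysis under nondegeneracy assumption. *Annals of Operations Research*, 62:325–355, 1996.

[9] G.W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

[10] T. Terlaky and T. Tsuchiya. A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm. *Applied Mathematics and Optimization*, 40:287–314, 1999.

[11] P. Tseng and Z.-Q. Luo. On the convergence of the affine-scaling algorithm. *Mathematical Programming*, 56:301–319, 1992.

[12] T. Tsuchiya and R.D.C. Monteiro. Superlinear convergence of the affine scaling algorithm. *Mathematical Programming*, 75:77–110, 1996.

[13] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, 5:525–551, 1995.

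[14] R.J. Vanderbei and J.C. Lagarias. I.I. Dikin's convergence result for the affine-scaling algorithm. *Contemporary Mathematics*, 114:109–119, 1990.
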